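# Rate optimal forests of completely random trees for data from a complex sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Completely random trees are convenient for survey data because they can be grown without resampling the design, but their simple average predicts poorly. Toth and McConville (2024) suggested that weights attached to the end-nodes could do the work usually done by choosing the splits. We determine when this is possible.

With $d$ predictors and sample size $n$, there is a sharp threshold at $n^{2-2/d}$ trees. Above it, an explicit end-node weighting matches the best partition of the predictor space into boxes, up to logarithmic factors. This holds for every regression function and for a wide class of informative, stratified and clustered designs. Below it, there are easy noiseless problems on which every weighting of nodes of non-negligible size is inconsistent. For a forest of $n^\kappa$ trees, we find the exact exponent of the best rate that honest weights can attain on each anisotropic Hölder class with smoothness at most one.

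We also show that a small change to the randomization lowers the required number of trees to $n^{o(1)}$, and that weights on whole trees cannot replace end-node weights, even when the splits are chosen optimally.

**Key Words:** Adaptive estimation; End-node weights; Informative design; Minimax rate; Purely random forests.

## 1. Introduction

Forests of trees that are split without looking at the response were studied by Breiman (2000) as a tractable model of ensemble methods. They are consistent (Biau, Devroye and Lugosi, 2008), but they converge slowly when the splitting variable is drawn uniformly (Arlot and Genuer, 2014; Klusowski, 2021; Bettinger, Portier and Saumard, 2026). For survey data they have an advantage over the forests of Breiman (2001), since they need no bootstrap of the sample design.

Suppose we wish to estimate $h(\mathbf x)=E[Y\mid \mathbf X=\mathbf x]$ from an informative sample. Given $M$ completely random trees, let $B_j(\mathbf x)$ be the end-node of tree $j$ containing $\mathbf x$, and let $\tilde\mu(B)$ be the Hájek mean of the response in a box $B$. Toth and McConville (2024) proposed forests of the form

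$$\mathcal F(\mathbf x)=\frac{\sum_j w(B_j(\mathbf x))\,\tilde\mu(B_j(\mathbf x))}{\sum_j w(B_j(\mathbf x))},\tag{1.1}$$

in which each end-node has its own weight. Their aim was for these weights to make the forest adaptive and efficient.

They proved consistency, but their analysis does not show a gain from weighting. Their normalized weights converge to $1/M$. Moreover, if $\mathcal F_0$ is the simple average, their bias corrected estimator equals $\mathcal F_0-(\mathcal F-\mathcal F_0)/(M-1)$, so the correction nearly cancels the weights. This leaves two questions. Can end-node weights replace the choice of splits, and how many trees does that take?

Earlier work obtains adaptivity in other ways, and for independent data. Optimizing the splits gives oracle inequalities over trees (Donoho, 1997; Chatterjee and Goswami, 2021; Xu, Ghosh and Tan, 2026). Mondrian forests attain isotropic minimax rates (Mourtada, Gaïffas and Scornet, 2020), and attain sparse rates if their splits are steered toward the relevant variables (O'Reilly, 2024). Mourtada, Gaïffas and Scornet (2021) and Gaïffas, Merad and Yu (2021) aggregate the prunings of each tree, with a guarantee for one tree at a time. Closest to our upper bounds, Chatterjee and Goswami (2022) apply the sleeping experts method (Freund, Schapire, Singer and Warmuth, 1997) to the list of all dyadic rectangles. Their argument uses the independence of successive errors and does not concern random trees.

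For complex samples, consistency of trees and forests is studied by Toth and Eltinge (2011), Toth and McConville (2024) and Zou, Matabuena and Kosorok (2025). We know of no earlier result, even for independent data, that determines the rate attainable by weighting the nodes of a given number of completely random trees.

In this article, we answer both questions. Section 2 gives the conditions and a weighting algorithm that applies to any collection of end-nodes. Section 3 contains the main results: the threshold $n^{2-2/d}$, the exact rates for smaller forests, and a randomization that needs only $n^{o(1)}$ trees. Section 4 compares end-node weights with tree level weights. All proofs are in the Appendix.

## 2. End-node weighted models

Let the population $\{(Y_i,\mathbf X_i,\mathbf Z_i)\}_{i=1}^N$ consist of independent draws from a super-population model $\xi$, where the $\mathbf Z_i$ are unreleased design variables. A sample $S$ of nominal size $n\le N$ is drawn with inclusion probabilities $\pi_i>0$. The design may depend on all the population values, including the responses. For a function $g$, write

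$$Pg=E_\xi\, g(\mathbf X,Y),\qquad \tilde Pg=N^{-1}\sum_{i\in S}\pi_i^{-1}g(\mathbf x_i,y_i),\qquad \|g\|^2=Pg^2 .$$

The dimension $d\ge2$ is fixed, and we use the following conditions.

**Condition 1:** $\mathbf X\in[0,1]^d$ and $Y\in[0,1]$.

**Condition 2:** $\mathbf X$ has a density bounded above by a constant $\bar f$.

**Condition 3:** There is a constant $D\ge1$ such that, for every fixed $g$ with $|g|\le1$ and every $t\ge1$,

$$\Pr\nolimits_{\xi p}\left(|\tilde Pg-Pg|>\sqrt{Dt\,Pg^2/n}+Dt/n\right)\le e^{-t}.$$

The constant $D$ acts as a design effect, and the analyst need not know it. Condition 3 asks for more than a bound on pairwise inclusion probabilities, but standard designs satisfy it. By Lemma 6.1, it is enough that primary units are selected by a negatively associated design, that they are subsampled independently, and that each carries a total survey weight of order at most $N/n$. Negatively associated designs include Poisson, simple random, conditional Poisson, Sampford and pivotal sampling, with or without strata (Joag-Dev and Proschan, 1983; Brändén and Jonasson, 2012). Clémençon, Bertail and Papa (2016) use negative association for a similar purpose.

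A box $B$ is a product of $d$ subintervals of $[0,1]$. Its volume is $|B|$, its indicator is $\mathbb I_B$, and $h_B=E_\xi[Y\mid\mathbf X\in B]$, taken to be zero if $B$ has probability zero. Its Hájek mean is $\tilde\mu(B)=\tilde P(Y\mathbb I_B)/\tilde P\mathbb I_B$. A box with no sampled units is given the mean of the whole sample, or zero if $S$ is empty. Throughout,

$$\rho=(\log n)^2/n .$$

Let $\mathcal B$ be a finite collection of boxes that includes $B_0=[0,1]^d$ and is chosen independently of the population and the sample. Figure 2.1 assigns weights to these boxes.

**Figure 2.1 Algorithm for weighting end-nodes.**

> 1. Let $f_0$ be the constant $\tilde\mu(B_0)$, and regard $B_0$ as selected at stage 0.
> 2. For $k=1,\dots,n$, find the box $B_k\in\mathcal B$ that maximizes
> $$G_k(B)=\tilde P\left[\mathbb I_B\{(Y-f_{k-1})^2-(Y-\tilde\mu(B))^2\}\right].$$
> If $G_k(B_k)>0$, select $B_k$ and let $f_k$ equal $\tilde\mu(B_k)$ on $B_k$ and $f_{k-1}$ elsewhere. Otherwise let $f_k=f_{k-1}$.
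> 3. Let $\hat k$ minimize $\tilde P(Y-f_k)^2+\rho k$ over $0\le k\le n$.
> 4. Put $w(B)=n^k$ if $k$ is the last stage up to $\hat k$ at which $B$ was selected, and $w(B)=0$ if there is none. Return
> $$\mathcal F_n(\mathbf x)=\sum_{B\ni\mathbf x}w(B)\tilde\mu(B)\Big/\sum_{B\ni \mathbf x}w(B).$$

When $\mathcal B$ consists of end-nodes, $\mathcal F_n$ has the form (1.1), with one unsplit tree added to the forest. The gain $G_k(B)$ uses the same end-node variance as Toth and McConville (2024). It compares that variance with the current model's mean squared residual on the same units, so the squared noise terms cancel.

The update in step 2 is the decision list update of Tosh and Hsu (2022) and Globus-Harris, Kearns and Roth (2022). What we need is a fast rate for it under dependent sampling. For a finite collection $\mathcal C$ of boxes, let $\#\mathcal C$ be its size, let $\omega(\mathcal C)$ be the largest number of its boxes with a common point, and put

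$$A(\mathcal C)=\sum_{B\in\mathcal C}P[\mathbb I_B(h-h_B)^2]+\Pr\Big(\mathbf X\notin\bigcup_{B\in\mathcal C}B\Big).$$

**Proposition 2.1.** *Suppose Conditions 1 and 3 hold and $\mathcal B$ is fixed, with $\#\mathcal B\le n^q$ for some $q\ge1$. There is an absolute constant $C$ such that, for $n\ge n_0(D,q)$ and every nonempty $\mathcal C\subset\mathcal B$,*

$$E\|\mathcal F_n-h\|^2\le C\left\{A(\mathcal C)+\omega(\mathcal C)\,\#\mathcal C\,\frac{(\log n)^3}{n}\right\}.$$

*The same bound holds if the means in step 4 are computed from a second sample satisfying Condition 3.*

## 3. Rate optimal forest models

We now obtain $\mathcal B$ from $M$ independent trees grown as in Figure 3.1. The cuts are those of the uniform random forest. They are uniform on the side of the node, whereas Toth and McConville (2024) draw them from the observed values.

**Figure 3.1 Algorithm for growing a completely random tree.**

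> 1. Draw a depth limit uniformly from $\{0,1,\dots,\lceil(\log n)^2\rceil\}$, and start from $[0,1]^d$.
> 2. If the node is at the depth limit or has volume at most $\rho$, make it an end-node.
> 3. Otherwise choose one of the $d$ variables uniformly, cut that side of the node at a uniform point, and apply step 2 to both parts.

The collection $\mathcal B$ consists of $B_0$ and all end-nodes of volume at least $\rho$, so $\#\mathcal B\le nM+1$. From here on, expectations include the randomness of the trees. Constants $c$, $C$ and $n_0$ may depend on $d$, $\bar f$, $D$ and the fixed exponents in a statement, but not otherwise on the model or the design.

### 3.1 Notation for shapes and weightings

A box with side lengths $n^{-u_1},\dots,n^{-u_d}$ has *shape* $\mathbf u=(u_1,\dots,u_d)$. The results are governed by the convex function

$$J(\mathbf u)=2\sum_{l=1}^du_l-\frac2d\Big(\sum_{l=1}^d\sqrt{u_l}\Big)^2,\tag{3.1}$$

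which is nonnegative and vanishes only when all the $u_l$ are equal. Roughly, one tree in $n^{J(\mathbf u)}$ has a node of shape $\mathbf u$ around a typical point. Lemmas 6.3 and 6.5 make this precise.

Our lower bounds cover much more than (1.1). Continue the splitting in each tree indefinitely, and call an estimator a *weighting* if it has the form

$$\mathcal F(\mathbf x)=\sum_{j=1}^M\sum_B\lambda_{jB}(\mathbf x)\tilde\mu(B).\tag{3.2}$$

Here $B$ ranges over the nodes of tree $j$ that contain $\mathbf x$ and at least one sampled unit, and the $\lambda_{jB}(\mathbf x)$ are nonnegative and sum to one. This allows any stopping or pruning rule, and weights that vary with $\mathbf x$.

A weighting is *honest* if, given the trees and the sampled predictors, its weights are independent of the sampled responses. Honest weights may depend on an independent sample, or on $h$ itself. The version of $\mathcal F_n$ that uses two independent samples is honest.

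### 3.2 Number of trees needed to match the best partition

The following is the first main result.

**Proposition 3.1.** *Let $M=\lceil n^\kappa\rceil$ with $\kappa\ge0$.*

*(a) If $\kappa>2-2/d$ and Conditions 1 through 3 hold, then for $n\ge n_0$,*

$$E\|\mathcal F_n-h\|^2\le C\inf_{\mathcal P}\left\{A(\mathcal P)+\#\mathcal P\,\frac{(\log n)^{d+3}}{n}\right\},\tag{3.3}$$

*where the infimum is over all finite nonempty collections of disjoint boxes.*

*(b) If $\kappa<2-2/d$, there are $\varepsilon>0$ and models with $\mathbf X$ uniform and $Y=h_n(\mathbf X)\in\{0,1\}$ for which the right side of (3.3) is $O(n^{-\varepsilon})$. Yet under simple random sampling, every weighting that uses only nodes of volume at least $\rho$, honest or not, satisfies*

$$\liminf_{n\to\infty}E\|\mathcal F-h_n\|^2\ge c>0 .$$

The infimum in (3.3) includes the partition of every regression tree, as well as partitions that no tree produces. No smoothness of $h$ is assumed. The restriction in (b) excludes only nodes whose expected sample size is below $(\log n)^2$.

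### 3.3 Rates for smaller forests

Let $\boldsymbol\alpha\in((0,1]\cup\{\infty\})^d$ have at least one finite entry. Let $\mathcal H(\boldsymbol\alpha)$ be the class of regression functions satisfying

$$|h(\mathbf x)-h(\mathbf x')|\le\sum_{l:\,\alpha_l<\infty}|x_l-x_l'|^{\alpha_l}.$$

Thus $\alpha_l=\infty$ marks an irrelevant variable, and we set $1/\infty=0$. For independent data, the minimax rate over all estimators is $n^{-2a^*}$, where $a^*=1/(2+\sum_l1/\alpha_l)$ (see Hoffmann and Lepski, 2002).

For a node to have squared bias and variance of order $n^{-2a}$ over this class, its shape should lie in

$$\mathcal K(a)=\Big\{\mathbf u:\ u_l\ge a/\alpha_l\text{ for all }l,\ \ \sum_lu_l\le1-2a\Big\}.$$

This set shrinks to the single point $\mathbf u^*=(a^*/\alpha_l)_{l\le d}$ as $a\uparrow a^*$. Define

$$a(\kappa)=\max\{a\ge0:\ J(\mathbf u)\le\kappa\text{ for some }\mathbf u\in\mathcal K(a)\},\qquad \kappa^*=J(\mathbf u^*).\tag{3.4}$$

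The second main result shows that $n^{-2a(\kappa)+o(1)}$ is exactly the best worst-case rate of an honest weighting of $n^\kappa$ trees.

**Proposition 3.2.** *Let $M=\lceil n^\kappa\rceil$ with $\kappa>0$.*

*(a) Let $0<a<a(\kappa)$, or let $a=a^*$ and $\kappa>\kappa^*$. Under Conditions 1 through 3, for $n\ge n_0$ and all $h\in\mathcal H(\boldsymbol\alpha)$, both versions of $\mathcal F_n$ satisfy*

$$E\|\mathcal F_n-h\|^2\le Cn^{-2a}(\log n)^3 .$$

*(b) Let $a>a(\kappa)$. There are models with $\mathbf X$ uniform, $Y\in[0,1]$ and $h_n\in\mathcal H(\boldsymbol\alpha)$ such that, under simple random sampling, every honest weighting has $E\|\mathcal F-h_n\|^2\ge n^{-2a}$ for all large $n$.*

The algorithm is told neither $\boldsymbol\alpha$ nor which variables matter. Suppose that $s<d$ variables are relevant, with common smoothness $\alpha$. By convexity we may take $\mathbf u$ to equal some $u$ on these variables and some $u'$ on the others, which gives $J=2s(d-s)(\sqrt u-\sqrt{u'})^2/d$. Hence $a(\kappa)$ is the solution of

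$$\Big(2+\frac s\alpha\Big)a+(d-s)\left(\sqrt{\frac a\alpha}-\sqrt{\frac{\kappa d}{2s(d-s)}}\right)_+^2=1,\qquad\text{and}\qquad \kappa^*=\frac{2s(d-s)}{d(2\alpha+s)} .$$

Table 3.1 gives an example. As the forest grows, the rate moves from the minimax rate in dimension $d$ to the minimax rate in dimension $s$, and most of the gain comes early.

**Table 3.1 Exponent of the mean squared error for $d=10$, $s=2$ and $\alpha=1$.**

| $\kappa$ | $\downarrow 0$ | 0.1 | 0.2 | 0.4 | $\ge 0.8$ |
|---|---|---|---|---|---|
| $2a(\kappa)$ | 0.167 | 0.311 | 0.370 | 0.444 | 0.500 |

### 3.4 Reducing the number of trees

The cost $J$ arises because every tree splits all variables at the same average rate. This can be changed while keeping the trees independent of the data.

**Proposition 3.3.** *Suppose each tree first draws $(p_1,\dots,p_d)$ uniformly from the probability simplex, and then chooses variable $l$ with probability $p_l$ in step 3 of Figure 3.1. Under Conditions 1 through 3, the bound (3.3) holds whenever $n\ge n_0$ and $\exp\{(\log n)^{2/3}\}\le M\le n$.*

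Taking $\mathcal P$ to be a grid shows that these $n^{o(1)}$ trees attain the minimax rate, up to logarithmic factors, on every class $\mathcal H(\boldsymbol\alpha)$ at once.

## 4. Performance relative to tree level weights

A weighting (3.2) is at the *tree level* if the total weight $\sum_B\lambda_{jB}(\mathbf x)$ of each tree does not depend on $\mathbf x$. Each tree may still be pruned, or averaged over its prunings. Put

$$J_0(\mathbf u)=\sum_l\big(u_l-\min_m u_m\big).$$

**Proposition 4.1.** *Consider $M\le\exp(n^\gamma)$ trees split as in Figure 3.1, where $0\le\gamma<J_0(\mathbf u^*)$. There are $a<a^*$ and models as in Proposition 3.2(b) such that every honest tree level weighting has $E\|\mathcal F-h_n\|^2\ge n^{-2a}$ for all large $n$.*

In the example of Table 3.1, end-node weights reach the minimax rate with about $n^{0.8}$ trees. Honest tree level weights need at least $\exp(n^{1/2-o(1)})$.

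One might hope to close the gap by choosing the splits well. The next result shows that this can also fail.

**Proposition 4.2.** *Let $d\ge3$. There are noiseless models satisfying Conditions 1 and 2, with $\bar f=4/3$, for which the right side of (3.3) is $O(n^{-1/3}(\log n)^{d+3})$ and the following holds. If $\mathcal F$ is a convex combination, with coefficients not depending on $\mathbf x$, of axis-aligned tree models with at most $n$ end-nodes and values in $[0,1]$, then*

$$\|\mathcal F-h_n\|^2\ge1/144 .$$

This bound holds for every sample, every splitting rule and every number of trees. It covers Breiman's forest and optimal trees fitted to $n$ observations, with or without survey weights.

## 5. Conclusions

End-node weights can replace the selection of splits, as Toth and McConville (2024) anticipated, and they can do so under informative designs. For uniform random trees, the price in number of trees is given by the function $J$, and the threshold for matching every partition is $n^{2-2/d}$. Drawing separate variable probabilities for each tree removes the polynomial price.

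The results assume a bounded response, a fixed dimension and an exponential inequality for the design. Their constants and logarithmic factors grow with $d$. The case $\kappa=2-2/d$ is not decided, and the lower bounds in Propositions 3.2(b) and 4.1 are proved only for honest weights. Categorical predictors and cuts at observed values are left for future work.

## Appendix

### Proofs and auxiliary results

**Lemma 6.1.** *Suppose that, given the population, the units are divided into primary units whose selection indicators are negatively associated. Suppose the subsamples are drawn independently of each other and of the first stage. If the weights $\pi_i^{-1}$ of the sampled units in a primary unit never sum to more than $D_0N/n$, where $D_0\ge1$, then Condition 3 holds with $D=CD_0$.*

**Proof of Lemma 6.1.** First let $0\le g\le1$. Condition on the population, and write $P_N$ for its empirical mean. Let $T_c$ be the contribution of primary unit $c$ to $\tilde Pg$. It is the product of a selection indicator and an independent nonnegative variable.

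Negative association is preserved under independent unions and under increasing functions of disjoint blocks (Joag-Dev and Proschan, 1983). Hence $E\exp(\theta\sum T_c)\le\prod E\exp(\theta T_c)$ for every real $\theta$, and Bernstein's inequality applies as it does for independent terms. We have $0\le T_c\le D_0/n$, and the Cauchy–Schwarz inequality gives $\sum_cET_c^2\le(D_0/n)P_Ng^2$. So, outside an event of probability $2e^{-t}$,

$$|\tilde Pg-P_Ng|\le\sqrt{2D_0tP_Ng^2/n}+D_0t/n.$$

Bernstein's inequality for the population gives $|P_Ng-Pg|\le\sqrt{2tPg^2/N}+t/N$ and $P_Ng^2\le2Pg^2+2t/N$, outside an event of probability $3e^{-t}$. For general $g$, apply these bounds to its positive and negative parts with $4t$ in place of $t$. The result follows because $N\ge n$ and $10e^{-4t}\le e^{-t}$ for $t\ge1$. ∎

**Proof of Proposition 2.1.** Write $L=\#\mathcal C$, $\omega=\omega(\mathcal C)$, $A=A(\mathcal C)$ and $K=\lceil3L\log n\rceil$. The bound is trivial if $K>n$, so assume $K\le n$.

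*Concentration.* For $f$ with values in $[0,1]$, put $e_f=(Y-f)^2-(Y-h)^2$. Then $|e_f|\le\min(1,2|f-h|)$ and $E[e_f\mid\mathbf X]=(f-h)^2$. Define

$$W=\omega^{-1}\sum_{B\in\mathcal C}\mathbb I_B,\qquad g_0=\omega^{-1}\sum_{B\in\mathcal C}\mathbb I_B\,e_{h_B}.$$

Each of the functions $g=e_f$, $g=We_f$ and $g=g_0$ satisfies $|g|\le1$ and $Pg^2\le4Pg$. For $g_0$ this uses the Cauchy–Schwarz inequality. For such $g$, Condition 3 gives $|\tilde Pg-Pg|\le Pg/2+3Dt/n$ with probability at least $1-e^{-t}$.

Let $\mathcal L_k$ be the set of functions obtained from a constant by overwriting it with constants on at most $k$ boxes of $\mathcal B$ in turn, all values lying in $[0,1]$. Then $f_k\in\mathcal L_k$. At most $n^{3q(k+1)}$ members of $\mathcal L_k$ have all their values in $\{0,1/n,\dots,1\}$. Take a union bound over these with $t=6q(k+1)\log n$. Rounding to this grid changes $e_f$ by at most $2/n$, and $\tilde P1\le2$ with probability at least $1-1/n$ for large $n$.

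Put $\eta=C_1Dq(\log n)/n$, where $C_1$ is a large absolute constant. With probability at least $1-C/n$, we then have $\tilde P1\le2$, $\tilde Pg_0\le\frac32Pg_0+\eta$, and

$$\tfrac12Pg-(k+1)\eta\le\tilde Pg\le\tfrac32Pg+(k+1)\eta\tag{6.1}$$

for all $k\le n$, $f\in\mathcal L_k$ and $g\in\{e_f,We_f\}$. We work on this event and take $n$ so large that $2\eta\le\rho$.

*Descent.* Let $E_k=\tilde Pe_{f_k}$. The decrease $E_k-E_{k+1}$ is at least $G_{k+1}(B)$ for every $B\in\mathcal B$. Also, $\tilde\mu(B)$ minimizes the weighted squared error on $B$. Summing over $\mathcal C$ gives

$$\begin{aligned}L(E_k-E_{k+1})&\ge\omega\tilde P(We_{f_k})-\omega\tilde Pg_0\\&\ge\tfrac12\|f_k-h\|^2-\tfrac32A-\omega(k+2)\eta,\end{aligned}$$

where we used $\omega W\ge1$ on the union of $\mathcal C$. By (6.1), $\frac12\|f_k-h\|^2\ge\{E_k-(k+1)\eta\}/3$. With $\Delta=\frac92A+4\omega(K+1)\eta$, it follows that

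$$E_{k+1}-\Delta\le\Big(1-\frac1{3L}\Big)(E_k-\Delta)\qquad\text{for }k<K.$$

Since $E_0\le2$, we obtain $E_K\le\Delta+2/n$.

*Selection.* Step 3 ensures $E_{\hat k}+\rho\hat k\le E_K+\rho K$. Applying (6.1) again,

$$\tfrac12\|f_{\hat k}-h\|^2+\tfrac12\rho\hat k\le\Delta+2/n+\rho K+\eta\le C(A+\omega L\rho\log n).\tag{6.2}$$

At each $\mathbf x$, the last selected box containing $\mathbf x$ has at least $n-1$ times the combined weight of the other boxes containing $\mathbf x$. Thus $|\mathcal F_n-f_{\hat k}|\le1/(n-1)$. The loss is at most one on the exceptional event, so the first claim follows.

*Second sample.* Apply Condition 3 to $\mathbb I_B$ and $\mathbb I_B(Y-h_B)$ for all $B\in\mathcal B$, with $Dt/n=\eta$. Outside an event of probability $C/n$, every box with $P\mathbb I_B\ge16\eta$ satisfies

$$\tilde P\mathbb I_B\ge\tfrac12P\mathbb I_B,\qquad |\tilde P[\mathbb I_B(Y-h_B)]|\le\tfrac54\sqrt{\eta P\mathbb I_B}.$$

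Hence $(\tilde\mu(B)-h_B)^2P\mathbb I_B\le16\eta$ for these boxes, and this is trivially true for the others. The same holds for the second sample. Changing the means therefore moves $f_{\hat k}$ by at most $64\eta(\hat k+1)$ in squared norm, which is controlled by (6.2). ∎

We next bound from below the probability that a tree produces a prescribed node. For $x\in[0,1]$ and $0<r\le1$, put

$$\Lambda(x,r)=\log^+(x/r)+\log^+((1-x)/r),$$

where $\log^+y=\log\max(y,1)$. The proof uses the classical connection between random splitting and records (see Devroye, 1988).

**Lemma 6.2.** *Starting from $[0,1]$, repeatedly cut the current interval at a uniform point and keep the part containing $x$. Let $I_k$ be the interval after $k$ cuts, and let $K$ be an independent Poisson variable with mean $T$. Write $\Lambda=\Lambda(x,r)$, and suppose $1\le T\le R$ and $\Lambda+4\le R$. Then the event*

$$K\le R+2,\qquad [x-r,x+r]\cap[0,1]\subset I_K\subset[x-2r,x+2r]$$

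*has probability at least $\exp\{-(\sqrt T-\sqrt\Lambda)^2-C\sqrt R\log R\}$, where $C$ is an absolute constant.*

**Proof of Lemma 6.2.** Generate the cuts from a sequence of independent uniform points on $[0,1]$, ignoring points that fall outside the current interval. Consider the first $\nu$ points, where $\nu$ is an independent Poisson variable with mean $1/r$. They form a Poisson process of rate $1/r$. Let $m_1$ and $m_2$ be the numbers of them to the left and right of $x$.

Let $\mathcal E$ be the event that the following requirement holds on the left of $x$ and its mirror image holds on the right.

- If $x\le2r$, there is no point in $[0,x]$.
- If $x>2r$, there is no point in $[x-r,x]$ and exactly one in $[x-2r,x-r)$. In addition, the number in $[0,x-2r)$ is within $2\sqrt\mu$ of its mean $\mu=x/r-2$.

By Chebyshev's inequality, $\Pr(\mathcal E)\ge(3e^{-2}/4)^2$. On $\mathcal E$, the interval left by the $\nu$ points satisfies the required inclusions. In the second case above, $x/(6r)\le m_1\le2x/r$. So on $\mathcal E$ the quantity $\Lambda'=\log^+m_1+\log^+m_2$ satisfies $|\Lambda'-\Lambda|\le4$.

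Condition on an unordered set of points in $\mathcal E$. Their order is uniformly random. A point makes a cut exactly when it is closer to $x$ than all earlier points on its side. For the $i$th point on a side this has probability $1/i$, and these record events are independent. Let $k_0\le2$ be the number of nonempty sides. The probability of exactly $k_0+k$ cuts is then $e^{-\Lambda'}\sigma_k$, where $\sigma_k$ is the $k$th elementary symmetric polynomial in the odds

$$1,\tfrac12,\dots,\tfrac1{m_1-1},\quad 1,\tfrac12,\dots,\tfrac1{m_2-1}.$$

The odds sum to at least $\Lambda'$, and any $R$ or fewer of them sum to at most $b=2+2\log R$. Choosing distinct indices one at a time shows that $k!\,\sigma_k\ge(\Lambda'-b)_+^k$ for $k\le R$. Since $T\ge1$, the conditional probability that both $K$ and the number of cuts equal $k_0+k$ is at least

$$\frac{e^{-T-\Lambda'}}{(R+2)^2}\cdot\frac{\{T(\Lambda'-b)_+\}^k}{(k!)^2},\tag{6.3}$$

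where the second factor is one for $k=0$.

If $\Lambda'\ge2b$, take $k=\lfloor\sqrt{T\Lambda'}\rfloor\in[1,R]$. Then

$$(1-b/\Lambda')^k\ge e^{-2bk/\Lambda'}\ge e^{-2b\sqrt R},\qquad \frac{(T\Lambda')^k}{(k!)^2}\ge\frac{e^{2k-2}}k\ge\frac{e^{2\sqrt{T\Lambda'}-4}}R.$$

If $\Lambda'<2b$, take $k=0$ and note that $2\sqrt{T\Lambda'}\le2\sqrt{2bR}$. In both cases (6.3) is at least $\exp\{-(\sqrt T-\sqrt{\Lambda'})^2-C\sqrt R\log R\}$. Replacing $\Lambda'$ by $\Lambda$ changes the exponent by $O(\sqrt R)$. ∎

For $\mathbf x\in[0,1]^d$ and $\mathbf r\in(0,1]^d$, let $Q(\mathbf x,\mathbf r)=[0,1]^d\cap\prod_l[x_l-r_l,x_l+r_l]$. We say that a tree *hits* $(\mathbf x,\mathbf r)$ if it has an end-node $B$ with $Q(\mathbf x,\mathbf r)\subset B\subset Q(\mathbf x,2\mathbf r)$.

**Lemma 6.3.** *Suppose $\prod_lr_l\ge\rho$, and put $u_l=\Lambda(x_l,r_l)/(2\log n)$. For $n\ge n_0$, we have $\sum_lu_l\le1$, and a tree from Figure 3.1 hits $(\mathbf x,\mathbf r)$ with probability at least*

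$$n^{-J(\mathbf u)}\exp\{-C\sqrt{\log n}\,\log\log n\}.$$

*For the trees of Proposition 3.3, the same bound holds without the factor $n^{-J(\mathbf u)}$.*

**Proof of Lemma 6.3.** Write $\Lambda_l=\Lambda(x_l,r_l)$. Since $\Lambda_l\le2\log(1/r_l)$, we have $\sum_lu_l\le1$. Let $R=2\log n+4$.

In the unstopped tree, follow the nodes containing $\mathbf x$ for an independent Poisson number of steps with mean $T$. If the variable probabilities are $p_l$, the numbers of cuts on the $d$ sides are independent Poisson variables with means $T_l=p_lT$. Suppose all $T_l\in[1,R]$. By Lemma 6.2, the tree has a node between the two boxes, at depth at most $d(R+2)$, with probability at least

$$\exp\Big\{-\sum_l(\sqrt{T_l}-\sqrt{\Lambda_l})^2-C\sqrt R\log R\Big\}.\tag{6.4}$$

This node has volume at least $\rho$, so the volume rule stops none of its proper ancestors. For large $n$, the depth limit equals its depth with probability at least $1/\{(\log n)^2+2\}$.

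When $p_l=1/d$, choose $T$ so that every $\sqrt{T_l}$ equals $\max(1,d^{-1}\sum_m\sqrt{\Lambda_m})$. The sum in (6.4) is then at most $J(\mathbf u)\log n+d$.

When $\mathbf p$ is random, take $T=\sum_l(\Lambda_l+2)$ and $p_l^0=(\Lambda_l+2)/T$. With probability $T^{-(d-1)}$, the vector $\mathbf p$ lies in the copy of the simplex contracted toward $\mathbf p^0$ by the factor $1/T$. In that case $T_l\in[\Lambda_l+1,\Lambda_l+3]$, and the sum in (6.4) is at most $3d$. Since $T\le2\log n+2d$, the result follows. ∎

**Lemma 6.4.** *Assume Conditions 1 through 3, and let $M$ be at most a fixed power of $n$. Fix $m\ge1$ pairs $(\mathbf x,\mathbf r)$ such that no point lies in more than $\omega$ of the boxes $Q(\mathbf x,2\mathbf r)$. Suppose a single tree hits each pair having $\prod_lr_l\ge\rho$ with probability at least $(\log n)^2/M$. Then for $n\ge n_0$, both versions of $\mathcal F_n$ satisfy*

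$$E\|\mathcal F_n-h\|^2\le C\Big\{\sum\inf_{y}P[\mathbb I_{Q(\mathbf x,2\mathbf r)}(h-y)^2]+\Pr\Big(\mathbf X\notin\bigcup Q(\mathbf x,\mathbf r)\Big)+\frac{\omega m(\log n)^3}n\Big\},$$

*where the sum and the union are over the pairs and $y$ is a constant.*

**Proof of Lemma 6.4.** We may assume $m\le n$. Discard the pairs with $\prod_lr_l<\rho$. Their boxes $Q(\mathbf x,\mathbf r)$ have total probability at most $2^d\bar fm\rho$, so the bound is trivial if no pair remains. Otherwise, with probability at least $1-ne^{-(\log n)^2}$, every remaining pair is hit by some tree. Choose one such end-node for each pair. These nodes belong to $\mathcal B$, and we apply Proposition 2.1 to them conditionally on the trees. ∎

**Proof of Propositions 3.1(a) and 3.3.** Fix $\mathcal P$. We may assume that its boxes have positive volume. For a side with endpoints $c$ and $c+z$, take the pairs

$$(c+3r,\ r)\quad\text{and}\quad(c+z-3r,\ r),\qquad r=2^{-k}z,\quad 3\le k\le2+\lceil\log_2n\rceil.$$

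The intervals of radius $r$ cover all but a fraction $1/n$ of the side. The intervals of radius $2r$ lie inside the side, and no point is in more than six of them.

Form the products of these pairs within each box of $\mathcal P$. This gives $m\le C\,\#\mathcal P(\log n)^d$ pairs, with $\omega\le6^d$. The first two terms in Lemma 6.4 total at most $6^dA(\mathcal P)+d\bar f/n$.

It remains to check the hitting probabilities. If $\sum_lu_l\le1$, then $(\sum_l\sqrt{u_l})^2\ge\sum_lu_l$ gives $J(\mathbf u)\le2-2/d$. So Lemma 6.3 supplies the required bound when $\kappa>2-2/d$. For the trees of Proposition 3.3, it does so when $M\ge\exp\{(\log n)^{2/3}\}$. ∎

**Proof of Proposition 3.2(a).** There is a $\mathbf u\in\mathcal K(a)$ with $J(\mathbf u)<\kappa$. If $a<a(\kappa)$, multiply a vector attaining (3.4) by $a/a(\kappa)$. In the other case take $\mathbf u^*$.

We use a grid that is finer near the boundary, chosen to make $\Lambda$ nearly constant. For variable $l$, let $m_l=\lceil n^{u_l}\rceil$ and take the pairs

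$$x=\frac{k^2}{2m_l^2},\qquad r=\frac k{m_l^2},\qquad k=1,\dots,m_l,$$

together with their reflections about $1/2$. The intervals of radius $r$ cover $[0,1]$, and $r\le n^{-u_l}$. For $y\ge0$, the point $y^2/(2m_l^2)$ lies in the $k$th interval of radius $2r$ only if $|k^2-y^2|\le4k$, which implies $|k-y|\le4$. Including the reflections, these intervals therefore overlap at most 18 times.

We have $x/r=k/2$ and $m_l^2/(2k)\le(1-x)/r\le m_l^2/k$. Hence $\Lambda(x,r)=2u_l\log n+O(1)$, uniformly over the pairs.

Taking products gives at most $4^dn^{1-2a}$ pairs, with $\omega\le18^d$. By Lemma 6.3 and the continuity of $J$, each pair with $\prod_lr_l\ge\rho$ is hit with probability at least $n^{-J(\mathbf u)-o(1)}$. This exceeds $(\log n)^2/M$ for large $n$. Since $u_l\ge a/\alpha_l$, the function $h$ varies by at most $4dn^{-a}$ on each $Q(\mathbf x,2\mathbf r)$. Lemma 6.4 now gives the result. ∎

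We turn to the lower bounds. The martingales in the next proof correspond to the conservation laws that Krapivsky and Ben-Naim (1994) found for the fragmentation of rectangles.

**Lemma 6.5.** *Let $\mathcal K\subset[0,\infty)^d$ be compact, with $J>\kappa\ge0$ on $\mathcal K$. Let $G$ be the union of all nodes with shape in $\mathcal K$ in one unstopped tree from Figure 3.1. Then $E|G|\le Cn^{-\kappa-\varepsilon}$, where $C$ and $\varepsilon>0$ depend only on $\mathcal K$ and $\kappa$.*

**Proof of Lemma 6.5.** Let $\Theta=\{\boldsymbol\theta\in(0,\infty)^d:\sum_l1/\theta_l=d\}$. By the Cauchy–Schwarz inequality, $\inf_\Theta\sum_l\theta_lu_l=d^{-1}(\sum_l\sqrt{u_l})^2$. The infimum is approached by taking $\theta_l\propto(u_l+\delta)^{-1/2}$ with $\delta\downarrow0$. Hence

$$J(\mathbf u)=\sup_{\boldsymbol\theta\in\Theta}\ 2\sum_l(1-\theta_l)u_l .$$

By compactness there are $\varepsilon>0$ and a finite set $\Theta_0\subset\Theta$ such that each $\mathbf u\in\mathcal K$ has $2\sum_l(1-\theta_l)u_l>\kappa+\varepsilon$ for some $\boldsymbol\theta\in\Theta_0$.

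Follow the nodes containing an independent uniform point $\mathbf X$. Given the path so far, $\mathbf X$ is uniform in the current node. Each step therefore multiplies a uniformly chosen side by a factor $V$ with density $2v$ on $(0,1)$, and $EV^{2\theta-2}=1/\theta$. If $z_1,\dots,z_d$ are the current side lengths, it follows that

$$\prod_lz_l^{2\theta_l-2}=n^{2\sum_l(1-\theta_l)u_l}$$

is a nonnegative martingale with mean one for each $\boldsymbol\theta\in\Theta$. By the maximal inequality, it ever exceeds $n^{\kappa+\varepsilon}$ with probability at most $n^{-\kappa-\varepsilon}$. Summing over $\Theta_0$ bounds $\Pr(\mathbf X\in G)=E|G|$. ∎

In the next two lemmas, $\mathbf X$ is uniform and the design is simple random sampling. The $n$ sampled observations are then independent draws from $\xi$.

**Lemma 6.6.** *Fix $\delta>0$ and nonrandom functions $\phi_n:[0,1]^d\to[0,1]$. With probability tending to one, the sample average of $\phi_n$ is at least $\delta/16$ in every box $B$ with $|B|\ge\rho$ and $\int_B\phi_n\ge\delta|B|$.*

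**Proof of Lemma 6.6.** There are $n^{O(d)}$ boxes with corners on the grid of mesh $n^{-2}$. By Chernoff's inequality, both of the following hold outside an event of probability $n^{O(d)}e^{-c(\log n)^2}$.

- Every grid box $B'$ with $\int_{B'}\phi_n\ge\delta\rho/2$ has a sample sum of $\phi_n$ of at least $\frac n2\int_{B'}\phi_n$.
- Every grid box $B'$ with $|B'|\ge\rho$ contains at most $2n|B'|$ sampled units.

A box $B$ as in the statement lies between two grid boxes whose volumes differ by at most $4d/n^2=o(\rho)$. Its sample sum is therefore at least $n\delta|B|/4$, and its sample size is at most $4n|B|$. ∎

The variance part of the next argument counts the points that can share a small box with $\mathbf x$, as in Lin and Jeon (2006).

**Lemma 6.7.** *Let $0<a<1/2$. There are models with $Y\in[0,1]$ and $h_n\in\mathcal H(\boldsymbol\alpha)$ having the following property. For an honest weighting, let $\Gamma(\mathbf x)$ be the total weight at $\mathbf x$ on nodes with shape in $\mathcal K(a)$. If $E\int\Gamma\to0$, then for all large $n$,*

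$$E\|\mathcal F-h_n\|^2\ge cn^{-2a}(\log n)^{-d}.$$

**Proof of Lemma 6.7.** Let $\psi(t)$ be the distance from $t$ to the set $\mathbb Z+[0,1/2]$, and put

$$\phi_n(\mathbf x)=\frac1d\sum_{l:\,\alpha_l<\infty}\psi(n^{a/\alpha_l}x_l),\qquad h_n=\frac14+n^{-a}\phi_n.$$

Let $Y=h_n(\mathbf X)\pm1/4$, with an independent fair sign. Then $Y\in[0,1]$. Also $h_n\in\mathcal H(\boldsymbol\alpha)$, because $|\psi(t)-\psi(t')|\le\min(1,|t-t'|)\le|t-t'|^{\alpha_l}$. The set $\{\phi_n=0\}$ has volume at least $2^{-d}$.

Let $v=n^{-(1-2a)}$. Call a node *small* if its volume is below $v$. Call it *wide* if it is not small and its shape is not in $\mathcal K(a)$.

A wide node has a side longer than $n^{-a/\alpha_l}$ for some $l$ with $\alpha_l<\infty$. The average of $\psi$ over any interval of length at least one is at least $1/32$. By Lemma 6.6, with probability tending to one, the sample average of $\phi_n$ is at least $1/(512d)$ in every wide node.

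Every small node containing $\mathbf x$ lies in the set $\{\mathbf x':\prod_l|x'_l-x_l|\le v\}$, whose volume within the cube is at most $Cv(\log n)^{d-1}$. Let $N_{\mathbf x}$ be the number of sampled units in this set.

Take an independent uniform point $\mathbf X$. By Markov's inequality, with probability at least $2^{-d}-o(1)$, the bound for wide nodes holds and

$$\phi_n(\mathbf X)=0,\qquad\Gamma(\mathbf X)\le\tfrac12,\qquad N_{\mathbf X}\le n^{2a}(\log n)^d.$$

On this event, condition on $\mathbf X$, the trees, the sampled predictors and the weights. Then $\mathcal F(\mathbf X)=\sum_ic_iy_i$, with fixed nonnegative $c_i$ that sum to one. By honesty, the signs are still independent and fair.

If wide nodes carry weight at least $1/4$, the conditional bias $n^{-a}\sum_ic_i\phi_n(\mathbf x_i)$ is at least $n^{-a}/(2048d)$. Otherwise small nodes carry weight at least $1/4$. By the Cauchy–Schwarz inequality, the conditional variance $\sum_ic_i^2/16$ is then at least $1/(256N_{\mathbf X})$. Either case gives the stated bound. ∎

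**Proof of Proposition 3.1(b).** Let $\mathcal K=\{\mathbf u\ge0:u_1\ge b,\ \sum_lu_l\le1\}$. As $b\uparrow1$, this set shrinks to $(1,0,\dots,0)$, where $J=2-2/d$. Fix $b\in(0,1)$ such that $J>\kappa$ on $\mathcal K$.

Let $h_n(\mathbf x)$ be one if the fractional part of $n^bx_1$ is at least $1/2$, and zero otherwise. This function is constant on each of at most $2\lceil n^b\rceil$ slabs. The right side of (3.3) is therefore $O(n^{-(1-b)/2})$.

By Lemma 6.5, the union of the nodes with shape in $\mathcal K$, over all $M$ trees, has expected volume tending to zero. Every other node of volume at least $\rho$ has a first side longer than $n^{-b}$, so the average of $h_n$ over it is at least $1/4$. By Lemma 6.6, with probability tending to one, all of these nodes have $\tilde\mu\ge1/64$. Hence $\mathcal F\ge1/64$ outside a set of vanishing volume, whatever the weights. But $h_n=0$ on a set of volume at least $1/2$. ∎

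**Proof of Proposition 3.2(b).** Since $a(\kappa)\le a^*<1/2$, we can choose $a'$ with $a(\kappa)<a'<\min(a,1/2)$. By (3.4), $J>\kappa$ on the compact set $\mathcal K(a')$. Lemma 6.5 gives $E\int\Gamma\le CMn^{-\kappa-\varepsilon}\to0$ for every weighting, where $\Gamma$ is defined using $a'$. Lemma 6.7 then gives a risk of at least $cn^{-2a'}(\log n)^{-d}$, which exceeds $n^{-2a}$ for large $n$. ∎

**Proof of Proposition 4.1.** By continuity, choose $0<a'<a^*$ and $\gamma<\gamma_1<\gamma_2$ such that $J_0>\gamma_2$ on $\mathcal K(a')$. Let $G_j$ be the union of the nodes of tree $j$ with shape in $\mathcal K(a')$. A tree level weighting has $\int\Gamma\le\max_j|G_j|$. It is enough to show that this maximum tends to zero in probability, since Lemma 6.7 then gives the result for any $a\in(a',a^*)$.

Fix one tree and let $v=n^{-\gamma_1}$. Reveal the splits of the nodes of volume greater than $v$ one at a time, and call the resulting boxes *cells*. Call a split balanced if each child receives at least a quarter of the volume. Each split is balanced with probability $1/2$, independently of the earlier splits.

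If $k\ge1$ of these splits are balanced, at least $k+1$ of their $2k$ children contain none of them. These children are disjoint and have volume greater than $v/4$, so $k<4/v$. By Hoeffding's inequality, the probability of $\lceil16/v\rceil$ or more splits is at most $e^{-2/v}$. Outside this event there are at most $17/v$ cells, and those of volume below $n^{-\gamma_2}$ have total volume at most $17n^{\gamma_1-\gamma_2}$.

A node with shape $\mathbf u\in\mathcal K(a')$ has $\sum_lu_l\ge J_0(\mathbf u)>\gamma_1$, so it lies within a cell. If that cell has volume at least $n^{-\gamma_2}$, the shape of the node relative to the cell belongs to the compact set

$$\mathcal K'=\Big\{\mathbf u-\mathbf u'\ge0:\ \mathbf u\in\mathcal K(a'),\ \mathbf u'\ge0,\ \sum_lu_l'\le\gamma_2\Big\}.$$

This set contains no constant vector, since that would imply $J_0(\mathbf u)=J_0(\mathbf u')\le\gamma_2$. Hence $J>0$ on $\mathcal K'$.

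Given the cells, their subtrees are independent rescaled copies of the whole tree. By Lemma 6.5, the expected fraction of each such cell covered by $G_j$ is at most $Cn^{-\varepsilon}$. The squared volumes of the cells sum to at most $v$. For each fixed $\delta>0$, Hoeffding's inequality gives

$$\Pr\big(|G_j|>17n^{\gamma_1-\gamma_2}+Cn^{-\varepsilon}+\delta\big)\le e^{-2/v}+e^{-2\delta^2/v}.$$

Since $\gamma<\gamma_1$, a union bound over $M\le\exp(n^\gamma)$ trees completes the proof. ∎

**Proof of Proposition 4.2.** We use three interlocking families of rods, an arrangement known from lower bounds for binary space partitions (Paterson and Yao, 1992). Let $k=\lceil(16n)^{1/3}\rceil$. Let $\varphi$ have period one and equal $1$, $-1$ and $0$ on $[0,\frac14)$, $[\frac14,\frac12)$ and $[\frac12,1)$ respectively. Put $\chi(t)=\varphi(t-\frac12)$ and

$$g_1=\varphi(kx_2)\chi(kx_3),\qquad g_2=\varphi(kx_3)\chi(kx_1),\qquad g_3=\varphi(kx_1)\chi(kx_2).$$

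These functions have disjoint supports, each of volume $1/4$. Let $\mathbf X$ be uniform on the union of the supports. Put $g=g_1+g_2+g_3$ and $Y=h_n(\mathbf X)=(1+g(\mathbf X))/2$. The support of $\mathbf X$ consists of $12k^2$ disjoint boxes on which $h_n$ is constant. This gives the stated bound on (3.3).

Let $f$ be a tree model with at most $n$ end-nodes and values in $[-1,1]$. We claim that $P(fg)\le5/6$. By fixing the other coordinates, we may assume $d=3$. Divide the cube into $k^3$ congruent cubic blocks. The end-nodes have at most $8n\le k^3/2$ vertices, so at least half of the blocks have no vertex in their interior.

Let $Q$ be such a block. Let $l$ be the variable of the first cut that passes through its interior, or any variable if there is no such cut. If there is such a cut, every end-node meeting the interior of $Q$ has an endpoint of its $l$th side strictly inside the $l$th side of $Q$. It must then span $Q$ in one of the other two directions, since otherwise it would have a vertex inside $Q$. If there is no such cut, a single end-node spans $Q$ in every direction.

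The function $g_l$ is a product of functions of those other two variables, each with mean zero across $Q$. Therefore $\int_Qfg_l=0$, and so $\int_Qfg\le|Q|/2$. Every other block satisfies $\int_Qfg\le3|Q|/4$. Hence $P(fg)\le\frac43\cdot\frac58=\frac56$, as claimed.

By convexity, $P[(2\mathcal F-1)g]\le5/6$. Since $Pg^2=1$,

$$2\|h_n-\mathcal F\|\ge P[\{g-(2\mathcal F-1)\}g]\ge\tfrac16 .\qquad∎$$
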